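\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Next}{\mathsf{X}}
\newcommand{\Gd}{\Gamma^{\downarrow}}
\newcommand{\Md}{M_\Gamma^{\downarrow}}

\title{Approximate quantitative reachability for effective multi-type Galton--Watson processes}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Quantitative reachability for Galton--Watson processes}
\authorrunning{Claude}
\Copyright{}

\begin{document}
\nolinenumbers
\maketitle

\begin{abstract}
Faure, Finkel, Fougea and Ye showed how to approximate the probability that an effective multi-type Galton--Watson process reaches an upward-closed set. We extend their theorem from coverability to reachability. The target may be a single configuration, a downward-closed set, or any Boolean combination of threshold and modulo constraints on the type counts. The process need not be decisive for such targets. We assume that the reproduction laws are computable and that one can test whether their supports meet such sets. We also assume either that every type can die out, or that the laws have given rational first and second moments and finite third moments. No assumption of irreducibility or on the regime is made. For upward-closed targets, our conditions specialize to two of the three used in the earlier theorem. Under the full conditions we also approximate repeated reachability probabilities, and the probability of every LTL formula in which no until lies below another temporal operator. Finally, we prove two limits. Computable laws with known finite supports do not suffice for reachability, and a single until below an eventually makes approximation impossible.
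\end{abstract}

\section{Introduction}

\textbf{General context.}
A multi-type Galton--Watson process describes a population whose members reproduce independently and synchronously. It induces a Markov chain on $\Nat^d$, which may be infinitely branching. Faure, Finkel, Fougea and Ye~\cite{FFFY} studied this chain as a probabilistic well-structured transition system (pWSTS). Their final theorem states that, under three effectiveness assumptions, the probability of reaching an upward-closed set can be computed to any precision. This answers questions such as ``will the number of resistant cases ever exceed the hospital capacity?''. It does not answer ``will the resistant strain ever be absent while the wild strain is present?'', nor ``will the capacity be exceeded infinitely often?''.

\textbf{Related work and gap.}
The proof in~\cite{FFFY} rests on \emph{decisiveness}~\cite{ABM}: almost every run reaches either the target or a state from which the target is unreachable. It shows that stochastically monotone pWSTS are decisive for upward-closed sets. The sequel~\cite{FFY} computes a priori exploration horizons for coverability, under conditions that imply decisiveness. For other targets, decisiveness fails already with two types. A population fed by an immortal individual may drift to infinity although a return to small values remains possible forever. Divergence~\cite{FHY} deals with such behaviour once suitable computable bounds on reachability probabilities are available. These bounds have to be found for each model.

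For finitely supported laws, the probabilities of extinction and of producing a given type can be approximated in polynomial time~\cite{ESY17,ESY18}. Model checking has been studied for properties of the branches of the family tree~\cite{CDK,KSW}. Such events decompose over the subtrees of the root. Reaching a configuration does not decompose in this way, because the subtrees must supply the right numbers of individuals \emph{in the same generation}.

On the probabilistic side, a critical single-type process with immigration can be recurrent or transient, depending on the ratio of the immigration mean to the offspring variance~\cite{Pakes,Zubkov}. Survival asymptotics are classical for irreducible critical processes~\cite{JS} and for decomposable ones~\cite{FN}. These results guide Section~\ref{sec:escape}. We need computable constants and an arbitrary mixture of regimes, so we prove the estimates that we use. We know of no earlier algorithm that approximates the probability of reaching a given configuration of a general multi-type process, even for finitely supported rational laws.

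\textbf{Approximate Quantitative Reachability Problem (AQRP).}
The input is a process, a target $A$, an initial state $x$, a horizon $\ell\in\Nat\cup\{\infty\}$ and a rational $\varepsilon\in(0,1)$. The output is a rational $p^*$ such that the probability of reaching $A$ from $x$ within $\ell$ steps lies in $[p^*,p^*+\varepsilon]$. For upward-closed $A$, this is the problem solved in~\cite{FFFY}.

\textbf{Contributions.}
Call a set \emph{recognizable} if it is a Boolean combination of threshold and modulo constraints on single coordinates. The \emph{fully effective} processes of Definition~\ref{def:effective} satisfy the conditions listed in the abstract. They include all processes with finitely supported rational laws, and all processes whose offspring counts are independent Poisson, geometric or constant variables with rational parameters.
\begin{romanenumerate}
\item We solve the AQRP for fully effective processes and recognizable targets (Theorem~\ref{thm:main}). The hypotheses of the theorem adapt to the target. For upward-closed targets it gives the theorem of~\cite{FFFY}, with no moment condition and with one assumption fewer.
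\item We replace decisiveness by an effective trichotomy for the types that can violate the upper bounds in the target (Proposition~\ref{prop:trichotomy}). Under the moment conditions, a computable exponent separates recurrence from transience, the boundary case included.
\item For fully effective processes and recognizable sets, we approximate repeated reachability (Theorem~\ref{thm:repeated}) and all LTL formulas in which until occurs only at the top temporal level (Theorem~\ref{thm:ltl}).
\item We show that the assumptions of~\cite{FFFY} do not suffice for singleton targets, so that (i) does not extend to all effective stochastically monotone pWSTS. We also show that (iii) fails for formulas $\Diamond(A_0\wedge(A\Until B))$ (Propositions~\ref{prop:moments} and~\ref{prop:nested}).
\end{romanenumerate}

\noindent\textbf{Roadmap.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:targets} introduces the targets and the effectiveness conditions, and relates visits to the target to the size of a subpopulation. Section~\ref{sec:escape} analyses that size. Section~\ref{sec:algo} gives the algorithms, Section~\ref{sec:application} an application and the two limits, and Section~\ref{sec:ccl} some open problems.

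\section{Preliminaries}
\label{sec:prelim}

We write $[d]=\{1,\dots,d\}$. For $z\in\Nat^d$, $|z|$ is the sum of the coordinates, $z_I$ is the restriction to $I\subseteq[d]$, and $t^z=\prod_i t_i^{z_i}$. The unit vectors are $e_i$ and the all-one vector is $\one$. Inequalities between vectors or matrices, strict ones included, hold in every entry. We set $0\cdot\infty=0$.

\subsection{Markov Chains}

Let $(X_n)$ be a Markov chain on $S=\Nat^d$ with kernel $P$ and natural filtration $(\mathcal F_n)$. The operators $\Pred^n$ and $\Post^n$ refer to runs of exactly $n$ transitions of positive probability. A set is \emph{closed} if no such transition leaves it. For $A\subseteq S$, let $\tau_A=\inf\{n\ge0: X_n\in A\}$ and
\[
R_A(x)=\Prob_x(\tau_A<\infty),\qquad R_A^\infty(x)=\Prob_x(X_n\in A\text{ infinitely often}).
\]

We use the following form of L\'evy's zero--one law.

\begin{lemma}[{\cite[Section~4.6]{Durrett}}]
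\label{lem:levy}
If the events $E_n$ decrease to $E$, then $\Prob_x(E_n\mid\mathcal F_n)\to\mathbf 1_E$ almost surely. In particular, $R_A(X_n)$ and $R_A^\infty(X_n)$ converge almost surely to the indicator of the event that $A$ is visited infinitely often.
\end{lemma}

A real function is \emph{lower computable} if it is the pointwise limit of a non-decreasing computable sequence of rational-valued functions. \emph{Upper computable} functions are defined symmetrically. A function is \emph{computable} if it is both, that is, if it can be evaluated to any precision. The supremum of a uniformly lower computable sequence is lower computable. All computability claims below are uniform in the description of the process and of the target.

\begin{lemma}
\label{lem:bounded}
Let $P$ be computable and let $\varphi\colon S^{n+1}\to[0,1]$ be lower computable (respectively, computable). Then so is $x\mapsto\Exp_x\varphi(X_0,\dots,X_n)$, uniformly in $n$ and $\varphi$.
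\end{lemma}
\begin{proof}
The expectation is a sum of non-negative lower computable terms indexed by $S^n$. If $\varphi$ is computable, apply this to both $\varphi$ and $1-\varphi$.
\end{proof}

This is the principle behind the bounded-horizon algorithm of~\cite{FFFY}.

\subsection{Galton--Watson Processes}

A Galton--Watson process $(Z_n)$ with types $[d]$ is given by laws $\mu^{(1)},\dots,\mu^{(d)}$ on $\Nat^d$. At each step, every individual of type $i$ is replaced by an independent copy of a vector $\xi^{(i)}$ of law $\mu^{(i)}$. The mean matrix is $M_{ij}=\Exp\,\xi^{(i)}_j\in[0,\infty]$. The generating function $f_i(t)=\Exp\,t^{\xi^{(i)}}$ satisfies $\Exp_y t^{Z_1}=f(t)^y$. If the laws are computable, so is $P$, since $P(x)(y)$ is a finite sum of finite products of their values.

A set $H\subseteq[d]$ is \emph{parent-closed} if $M_{ij}>0$ and $j\in H$ imply $i\in H$. In that case $((Z_n)_H)_n$ is a Galton--Watson process with types $H$. For $p\ge1$, the \emph{skeleton} $(Z_{pn})_n$ is a Galton--Watson process with mean matrix $M^p$.

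\begin{theorem}[{\cite[Chapter~II, Theorem~7.1]{Harris}}]
\label{thm:extinction}
Assume that $M$ has finite positive entries and spectral radius at most $1$. Unless every type has almost surely exactly one child, the process dies out almost surely.
\end{theorem}

\section{Recognizable Targets and Effective Processes}
\label{sec:targets}

\subsection{Targets}

For $J\subseteq[d]$, we identify $\Nat^J$ with the vectors of $\Nat^d$ that vanish outside $J$.

\begin{definition}
Let $H\subseteq[d]$ and $m\ge1$. An \emph{$(H,m)$-cell} is a set $c+m\Nat^J$, where $c\in\Nat^d$ and $H\cup J=[d]$. An \emph{$(H,m)$-set} is a finite union of $(H,m)$-cells, and is represented by their list.
\end{definition}

Thus only the coordinates in $H$ may be bounded from above. By Dickson's lemma, the $(\emptyset,1)$-sets are exactly the upward-closed sets.

Write $z\equiv_{N,m}z'$ if, for every $i$, either $z_i=z'_i$, or both are at least $N$ and they are congruent modulo $m$. Each class of $\equiv_{N,m}$ is a $([d],m)$-cell and has exactly one element in $[0,N+m)^d$. Conversely, $c+m\Nat^J$ is a union of classes as soon as $N>\max_i c_i$. Hence the recognizable sets are exactly the sets that are $([d],m)$-sets for some $m$, and the conversions are effective. Finite sets and downward-closed sets are recognizable.

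\subsection{Effectiveness}

\begin{definition}
\label{def:effective}
Let $H$ be parent-closed and $m\ge1$. The process is \emph{$(H,m)$-effective} if:
\begin{description}
\item[(E1)] each law $\mu^{(i)}$ is computable;
\item[(E2)] one can decide whether $\mathrm{supp}(\mu^{(i)})$ meets a given $(H,m)$-cell;
\item[(E3)] one of the following holds, and the input says which:
\begin{description}
\item[(a)] for every $i\in H$, the vector $\xi^{(i)}_H$ has finite third moments, and its first and second moments (mixed ones included) are rationals given in the input;
\item[(b)] for every $i\in H$, the process $((Z_n)_H)_n$ started from $e_i$ dies out with positive probability.
\end{description}
\end{description}
It is \emph{fully effective} if it is $([d],m)$-effective for all $m$, with a single algorithm for (E2).
\end{definition}

\begin{remark}
\label{rem:source}
The assumptions of~\cite[Section~5.2]{FFFY} are (E1), decidable membership in the supports, and (E2) for $H=\emptyset$ and $m=1$. Condition (E3) is vacuous for $H=\emptyset$. Every process covered there is therefore $(\emptyset,1)$-effective.
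\end{remark}

\begin{example}
Finitely supported laws given by tables of rationals yield a fully effective process. So do laws whose coordinates are independent and are constant, Poisson or geometric with rational parameters. Indeed, they satisfy (E3a), and their supports are products of intervals. Different types may use laws of different kinds. Immigration is modelled by a type that always has exactly one child of its own type.
\end{example}

\subsection{Backward Analysis}
\label{sec:backward}

In this subsection the process is $(H,m)$-effective and $C=c+m\Nat^J$ is an $(H,m)$-cell. The next lemma plays the role of the backward coverability algorithm. Its finiteness argument is of a kind familiar from L systems~\cite{RS}.

\begin{lemma}
\label{lem:period}
Each $\Pred^n(C)$ is an $(H,m)$-set, computable from $n$ and $C$. Moreover, one can compute $p\ge1$ such that $\Pred^{pn}(C)=\Pred^p(C)$ for all $n\ge1$, and such that the relation $(M^p)_{ij}>0$ is transitive on $H$. Every positive multiple of $p$ has the same two properties.
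\end{lemma}
\begin{proof}
\emph{1. A threshold independent of $n$.}
Let $N=1+\max_i c_i$ and $L=(N+m)^{d+1}$. We have $y\in\Pred^n(C)$ if and only if one can choose, for every type $j$ and every individual of type $j$ in $y$, a vector of $\Post^n(e_j)$, so that the chosen vectors sum to an element of $C$.

If $y_j\ge L$, then $N+m$ of the vectors chosen for type $j$ lie in one class of $\equiv_{N,m}$. They are congruent modulo $m$ and vanish on the same coordinates. Deleting $m$ of them, or adding $m$ copies of one of them, therefore preserves the class of the sum: each affected coordinate stays at least $N$ and changes by a multiple of $m$. So for $y_j\ge L$ we have $y\in\Pred^n(C)\Leftrightarrow y+me_j\in\Pred^n(C)$. Hence $\Pred^n(C)$ is a union of classes of $\equiv_{L,m}$.

If $j\notin H$, then $\Post^n(e_j)\subseteq\Nat^J$ because $H$ is parent-closed. So $\Pred^n(C)$ is also stable under adding $me_j$. It follows that $\Pred^n(C)$ is the union of the $(H,m)$-cells
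\[
y+m\Nat^{\{j\,:\,y_j\ge L\text{ or }j\notin H\}},\qquad y\in\Pred^n(C)\cap[0,L+m)^d .
\]

\emph{2. Computation.}
By induction on $n$, it suffices to decide whether $y\in\Pred(C')$ for an $(H,m)$-cell $C'=c'+m\Nat^{J'}$. Let $N'=\max_i c'_i$. We claim that $y\in\Pred(C')$ if and only if one can give each individual of $y$ a vector $z\in[0,N'+m)^d$, such that $z+m\Nat^{J'}$ meets the support of its law and these vectors sum to an element of $C'$. This condition is decidable by (E2). It is sufficient because $C'+m\Nat^{J'}=C'$. For necessity, take offspring vectors with sum in $C'$. Any coordinate of one of them that is at least $N'+m$ has its index in $J'$. Reducing it modulo $m$ into $[N',N'+m)$ keeps the sum in $C'$.

\emph{3. The period.}
The sets $\Pred^n(C)$ range over a finite family, and each determines the next. The sequence is thus ultimately periodic, and we can find its first repetition. The same holds for the Boolean powers of the relation $M_{ij}>0$ on $H$. This relation is computable by (E2), since $\{z:z_j\ge1\}$ is an $(H,m)$-set. Take for $p$ a common multiple of the two periods that exceeds both preperiods.
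\end{proof}

Fix such a $p$, let $I=[d]\setminus J\subseteq H$, and put
\begin{equation}
\label{eq:setup}
\begin{aligned}
D&=\Pred^p(C), & G&=\{i\in H:(M^p)_{ij}>0\text{ for some }j\in I\},\\
X_n&=Z_{pn}, & Y_n&=(X_n)_G .
\end{aligned}
\end{equation}
From a state outside $D$, the skeleton $(X_n)$ does not visit $C$ at any positive time. By transitivity, $G$ is parent-closed for the skeleton, so $(Y_n)$ is a Galton--Watson process. Its laws are computable by Lemma~\ref{lem:bounded}. It inherits (E3) for all its types. This is clear for (b). For (a), it follows by differentiating the $p$-th iterate of the generating function of $((Z_n)_H)_n$.

\begin{lemma}
\label{lem:two}
\begin{romanenumerate}
\item One can compute $K\in\Nat$ and a rational $s\in(0,1)$ such that $\Prob_y(X_1\in C)\le Ks^{|y_G|}$ for all $y$.
\item Almost surely, if $X_n\in D$ for all large $n$ and $\liminf|Y_n|<\infty$, then $X_n\in C$ infinitely often.
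\end{romanenumerate}
\end{lemma}
\begin{proof}
(i) For $i\in G$, the number $\Exp_{e_i}2^{-|(X_1)_I|}$ is computable and smaller than $1$. Find a rational $s\in(0,1)$ above all these numbers. Since $X_1\in C$ implies $|(X_1)_I|\le|c|$, Markov's inequality gives the claim with $K=2^{|c|}$.

(ii) Let $j\notin G$, so that $\Post^p(e_j)\subseteq\Nat^J$. Let $\nu$ be the law of $X_1$ modulo $m$ when $X_0=me_j$. The $m$ individuals may all have the same descendants, so $\nu(0)>0$. The random walk with step law $\nu$ is then irreducible and aperiodic on a subgroup of $(\mathbb Z/m\mathbb Z)^d$. Its return probabilities are all positive and have a positive limit. Hence there is $\delta_j\in(0,1]$ with $\Prob_{kme_j}(X_1\in m\Nat^J)\ge\delta_j$ for all $k\ge0$.

Now fix $r$ and let $D_r=\{y\in D:|y_G|\le r\}$. By Dickson's lemma, applied for each value of $y_G$ and of $y$ modulo $m$, there is a finite $F\subseteq D_r$ with $D_r\subseteq F+m\Nat^{[d]\setminus G}$. Since $C+m\Nat^J=C$, independence gives
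\[
\Prob_y(X_1\in C)\ \ge\ \min_{y'\in F}\Prob_{y'}(X_1\in C)\prod_{j\notin G}\delta_j\ >\ 0\qquad(y\in D_r).
\]
By Lemma~\ref{lem:levy}, almost every run that visits $D_r$ infinitely often also visits $C$ infinitely often. Take the union over $r$.
\end{proof}

For an upward-closed cell, $G$ is empty and (ii) is a decisiveness statement. In general, it remains to understand the runs on which $|Y_n|\to\infty$.

\section{Escape and Return}
\label{sec:escape}

Throughout this section, $(Y_n)$ is a Galton--Watson process with types $G$ and computable laws. It satisfies (E3) for all its types. The symbols $\xi$, $f$ and $M$ now refer to this process, and we assume that the relation $M_{ij}>0$ is transitive. We fix a rational $s\in(0,1)$ and put
\[
\Lambda=\sum_{n\ge0}s^{|Y_n|}.
\]

\subsection{Classes of Types}

Two types $i,j$ are in the same \emph{class} if $i=j$ or $M_{ij}M_{ji}>0$. For a class $\Gamma$, let $\Gd$ be the set of types outside $\Gamma$ that occur as children of types in $\Gamma$. Let $M_\Gamma$ and $\Md$ be the blocks of $M$ indexed by $\Gamma\times\Gamma$ and $\Gamma\times\Gd$. A block is applied to a vector by restricting the vector. By transitivity, $M_\Gamma$ is positive or is the $1\times1$ zero matrix, and all entries of $\Md$ are positive. Moreover, $\Gd$ is a union of classes and contains the children of its members. We say that these classes are \emph{below} $\Gamma$; this is a strict partial order.

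A class $\Gamma$ is:
\begin{itemize}
\item \emph{supercritical} if $M_\Gamma$ has an infinite entry or spectral radius greater than $1$;
\item \emph{singular} if each of its types has almost surely exactly one child in $\Gamma$;
\item \emph{critical} if $M_\Gamma$ has spectral radius $1$ and $\Gamma$ is not singular;
\item \emph{subcritical} if $M_\Gamma$ has spectral radius less than $1$.
\end{itemize}
A class and its types are \emph{doomed} if it and all classes below it are critical or subcritical. By Theorem~\ref{thm:extinction} and induction on the classes, a doomed individual has almost surely finitely many descendants. A singular class is a \emph{source} if all classes below it are doomed. Under (E3a), all these properties can be decided from the moments. For instance, $\Gamma$ is singular exactly when $|\xi^{(i)}_\Gamma|$ has mean $1$ and variance $0$ for every $i\in\Gamma$.

A \emph{witness} is a pair of a rational vector $q\in[s,1]^G$ and a rational $\delta\in(0,1)$ such that $f_i(q)<(1-\delta)q_i$ whenever $q_i<1$. The values $f_i(q)$ are computable, so witnesses can be enumerated. The function
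\[
w(y)=\inf\{(1+1/\delta)\,q^y:(q,\delta)\text{ is a witness}\}
\]
is therefore upper computable. It is finite because $(\one,\frac12)$ is a witness.

\begin{lemma}
\label{lem:witness}
\begin{romanenumerate}
\item $\Exp_y\min(1,\Lambda)\le w(y)$ for all $y$.
\item Every supercritical class equals $\{i:q_i<1\}$ for some witness $(q,\delta)$.
\item Almost surely, either $\liminf w(Y_n)=0$, or only finitely many individuals ever belong to supercritical classes.
\end{romanenumerate}
\end{lemma}
\begin{proof}
(i) For a witness we have
$\Exp(q^{Y_{n+1}}\mid\mathcal F_n)=f(q)^{Y_n}\le q^{Y_n}-\delta q^{Y_n}\mathbf 1_{\{q^{Y_n}<1\}}$.
Summing over $n$ gives
\begin{equation}
\label{eq:sum}
\Exp_y\sum_{n\ge0}q^{Y_n}\mathbf 1_{\{q^{Y_n}<1\}}\le q^y/\delta .
\end{equation}
By the maximal inequality for non-negative supermartingales, the event that $q^{Y_n}=1$ for some $n$ has probability at most $q^y$. Outside this event, $\Lambda$ is at most the sum in~\eqref{eq:sum}, because $q\ge s\one$.

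(ii) By the Perron--Frobenius theorem, applied after replacing infinite entries by large finite ones, there is a positive rational vector $u$ on $\Gamma$ with $M_\Gamma u>u$. Extend $u$ by zero. For $i\in\Gamma$, Fatou's lemma gives
$\liminf_{\eta\downarrow0}(1-f_i(\one-\eta u))/\eta\ge(Mu)_i>u_i$.
Take $q=\one-\eta u$ with $\eta$ a small rational, and then $\delta$ small.

(iii) Take the witness of a supercritical class $\Gamma$. The sum in~\eqref{eq:sum} is almost surely finite. So if $\Gamma$ is present in infinitely many generations, then $q^{Y_n}\to0$ along these generations.
\end{proof}

\subsection{Doomed Types}
\label{sec:doomed}

In this subsection and the next, we assume (E3a). Put $t_0=s\one$ and $t_{n+1}=f(t_n)$, so that $\Exp_ys^{|Y_n|}=t_n^{\,y}$. The vectors $v_n=\one-t_n$ satisfy $v_{n+1}=g(v_n)$, where $g(v)=\one-f(\one-v)$ is non-decreasing on $[0,1]^G$.

Let $Q_i(v)$ be the expectation of the sum of $v_jv_k$ over all unordered pairs of distinct children of an individual of type $i$, where $j$ and $k$ are the types of the two children. This is a quadratic form with known non-negative rational coefficients. The Bonferroni inequalities and the finiteness of third moments give, on $[0,1]^G$,
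\begin{equation}
\label{eq:bonf}
Mv-Q(v)\le g(v)\le Mv,\qquad g(v)=Mv-Q(v)+O(\|v\|^3).
\end{equation}

We define a rate $a_i\in[0,\infty]$ for every doomed type, starting from the lowest classes.
\begin{itemize}
\item If $\Gamma$ is subcritical, then $a_\Gamma=\sum_{k\ge0}M_\Gamma^k\,\Md a$.
\item If $\Gamma$ is critical and $a_{\Gd}\ne0$, then $a_i=\infty$ for all $i\in\Gamma$.
\item If $\Gamma$ is critical and $a_{\Gd}=0$ (in particular if $\Gd$ is empty), then $a_\Gamma=u/b$. Here $u$ and $\bar u$ are positive rational right and left eigenvectors of $M_\Gamma$ for the eigenvalue $1$. They satisfy $\bar u\cdot u=1$ and are extended by zero, and $b=\bar u\cdot Q(u)$.
\end{itemize}
In the last case $b>0$. Otherwise no type of $\Gamma$ could have two children in $\Gamma$. Then $M_\Gamma$ would be positive and substochastic with spectral radius $1$, hence stochastic, and $\Gamma$ would be singular. Each $a_i$ is rational or infinite, and can be computed exactly.

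To obtain computable constants, we use one simple fact. If an inequality between rational functions of $n$ with rational coefficients holds for all large $n$, then one can compute a rank from which it holds.

\begin{lemma}
\label{lem:doomed}
Let $i$ be doomed.
\begin{romanenumerate}
\item Given a rational $\lambda\in(0,a_i)$, one can compute $k\ge1$ such that $v_n(i)\ge\lambda/(n+k)$ for all $n\ge0$.
\item If $a_i<\infty$, then $v_n(i)\le a_i/n+O(n^{-3/2})$.
\end{romanenumerate}
\end{lemma}
\begin{proof}
Let $\Gamma$ be the class of $i$, and assume both claims for the types in $\Gd$.

\emph{Case 1: $\Gamma$ is critical and $a_{\Gd}=0$.}
Since $\bar u\cdot(Q(u)-bu)=0$, there is a rational vector $h$ on $\Gamma$ with $M_\Gamma h-h=Q(u)_\Gamma-bu$. Let $\gamma(r)=ru+r^2h$, extended by zero. On $\Gamma$ we have, as $r\to0$,
\begin{equation}
\label{eq:curve}
M\gamma(r)-Q(\gamma(r))=ru+r^2(h-bu)+O(r^3)=\gamma(r-br^2)+O(r^3).
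\end{equation}

For (i), choose a rational $\beta$ with $\lambda/u_i<\beta<1/b$, and let $r_n=\beta/n$. By~\eqref{eq:curve}, on $\Gamma$,
\[
M\gamma(r_n)-Q(\gamma(r_n))-\gamma(r_{n+1})=\beta(1-b\beta)\,n^{-2}u+O(n^{-3}).
\]
Compute $k$ such that, for all $n\ge k$, this vector is non-negative, $0\le\gamma(r_n)\le v_0$, and $\gamma(r_n)_i\ge\lambda/n$. By~\eqref{eq:bonf} and the monotonicity of $g$, induction on $n$ gives $v_n\ge\gamma(r_{n+k})$.

For (ii), let instead $r_n=1/(bn)+n^{-3/2}$. Then $r_{n+1}-(r_n-br_n^2)=\frac12n^{-5/2}+O(n^{-3})$. By~\eqref{eq:bonf} and~\eqref{eq:curve}, on $\Gamma$,
\[
\gamma(r_{n+1})-g(\gamma(r_n))=\tfrac12n^{-5/2}u+O(n^{-3}).
\]
Since $a_{\Gd}=0$, all classes below $\Gamma$ are subcritical. As $v_n\le M^n\one$, the vector $\Md v_n$ decreases exponentially. So there is $n_0$ such that, for all $n\ge n_0$ and $k\ge0$, we have $0<\gamma(r_n)\le\one$ and $g(\gamma(r_n))+\Md v_{n+k}\le\gamma(r_{n+1})$ on $\Gamma$.

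The inequality $1-xy\le(1-x)+(1-y)$ on $[0,1]^2$ yields $g(v)_\Gamma\le g(v_\Gamma)_\Gamma+\Md v$, where $v_\Gamma$ is extended by zero. Also $(v_n)_\Gamma\to0$, because $\Gamma$ is doomed. Choose $k$ with $(v_{n_0+k})_\Gamma\le\gamma(r_{n_0})$. Induction then gives $(v_{n+k})_\Gamma\le\gamma(r_n)$ for all $n\ge n_0$, which proves (ii).

\emph{Case 2: $\Gamma$ is subcritical or $a_{\Gd}\neq0$.}
For (i) we may assume $a_{\Gd}\ne0$, since otherwise $a_i=0$. Call a rational vector $\alpha$ on $\Gd$ \emph{admissible} if $0<\alpha_j<a_j$ whenever $a_j>0$, and $\alpha_j=0$ otherwise. We extend an admissible vector to $\Gamma$ so that
\[
\alpha_\Gamma\ge0,\qquad\alpha_i\ge\lambda,\qquad(M\alpha)_\Gamma>\alpha_\Gamma ,
\]
and by zero elsewhere. If $\Gamma$ is critical, take for $\alpha_\Gamma$ a large positive rational fixed vector of $M_\Gamma$. Then $(M\alpha)_\Gamma-\alpha_\Gamma=\Md\alpha>0$. If $\Gamma$ is subcritical, take $\alpha_\Gamma=(1-\eta)(\mathrm{Id}-M_\Gamma)^{-1}\Md\alpha$ with a rational $\eta\in(0,1)$. Then $(M\alpha)_\Gamma-\alpha_\Gamma=\eta\Md\alpha>0$. Moreover $\alpha_i\to a_i$ as $\alpha_{\Gd}\uparrow a_{\Gd}$ and $\eta\downarrow0$, so a search finds a choice with $\alpha_i\ge\lambda$.

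Using the induction hypothesis, compute $k$ such that $\alpha/k\le v_0$, that $v_n\ge\alpha/(n+k)$ on $\Gd$ for all $n$, and that $M\alpha-Q(\alpha)/k\ge\alpha$ on $\Gamma$. By~\eqref{eq:bonf}, $g(\alpha/n)\ge\alpha/(n+1)$ on $\Gamma$ for all $n\ge k$. Induction on $n$ gives $v_n\ge\alpha/(n+k)$ on $\Gamma$ as well.

For (ii), $a_i<\infty$ forces $\Gamma$ to be subcritical and $a_{\Gd}$ to be finite. Put $\Delta_n=(v_n-a/n)_\Gamma$. From $g(v)\le Mv$, the induction hypothesis and $a_\Gamma=M_\Gamma a+\Md a$, we obtain $\Delta_{n+1}\le M_\Gamma\Delta_n+O(n^{-3/2})$. The powers of $M_\Gamma$ are non-negative and decrease exponentially, so $\Delta_n\le O(n^{-3/2})$.
\end{proof}

\subsection{Singular Classes}

For a singular class $\Gamma$, the matrix $M_\Gamma$ is positive and stochastic. Let $\pi$ be its stationary distribution. We define
\[
\theta_\Gamma=\begin{cases}\pi\cdot\Md a&\text{if $\Gamma$ is a source,}\\ \infty&\text{otherwise,}\end{cases}
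\qquad\qquad
\theta(y)=\sum_{\Gamma\text{ singular}}\theta_\Gamma\,|y_\Gamma| .
\]
These exponents are rational or infinite, can be computed exactly, and do not depend on $s$.

\begin{lemma}
\label{lem:singular}
Let $\Gamma$ be singular and $i\in\Gamma$.
\begin{romanenumerate}
\item Given a rational $\lambda\in(0,\theta_\Gamma)$, one can compute $K'$ such that $t_n(i)\le K'n^{-\lambda}$ for all $n\ge1$.
\item If $\theta_\Gamma<\infty$, then $\inf_{n\ge1}n^{\theta_\Gamma}t_n(i)>0$.
\end{romanenumerate}
\end{lemma}
\begin{proof}
Each individual of $\Gamma$ has exactly one child in $\Gamma$. Hence $(t_{n+1})_\Gamma=T(v_n)(t_n)_\Gamma$, where
\[
T(v)_{ij}=\Exp\Big[\xi^{(i)}_j\prod_{l\in\Gd}(1-v_l)^{\xi^{(i)}_l}\Big]\qquad(i,j\in\Gamma).
\]
This non-negative matrix is non-increasing in $v$.

Suppose first that $\Gamma$ is not a source, so that only (i) is at stake. Some $l\in\Gd$ lies in a singular or supercritical class. In the first case, $t_n(l)\le s$ for all $n$. In the second case, search for the witness of Lemma~\ref{lem:witness}(ii). Since $t_0\le q$ and $f(q)\le q$, we have $t_n(l)\le q_l<1$ for all $n$. In both cases we obtain a rational $\eta>0$ with $v_n\ge\eta e_l$ for all $n$. Then $T(v_n)\one\le T(\eta e_l)\one=f(\one-\eta e_l)_\Gamma<\one$, and the vector $f(\one-\eta e_l)_\Gamma$ is computable. This gives a computable exponential bound on $t_n(i)$, and (i) follows.

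Suppose now that $\Gamma$ is a source. Let $L(v)_{ij}=\sum_{l\in\Gd}\Exp[\xi^{(i)}_j\xi^{(i)}_l]\,v_l$, so that $L(v)\one=\Md v$. Since $\xi^{(i)}_j\le1$, the Bonferroni inequalities give
\begin{equation}
\label{eq:T}
M_\Gamma-L(v)\le T(v)\le M_\Gamma-L(v)+Q(v)_\Gamma\one^{\top}.
\end{equation}
Let $\alpha\ge0$ be a rational vector supported on $\Gd$, and put $\vartheta=\pi\cdot\Md\alpha$. Since $\pi\cdot(\vartheta\one-\Md\alpha)=0$, there is a rational $h$ with $h-M_\Gamma h=\vartheta\one-\Md\alpha$. The vectors $\zeta_n=\one+h/n$ then satisfy
\begin{equation}
\label{eq:zeta}
\big(M_\Gamma-L(\alpha/n)\big)\zeta_n=\one+\frac{h-\vartheta\one}{n}+O(n^{-2})=\Big(1-\frac\vartheta n\Big)\zeta_{n+1}+O(n^{-2}).
\end{equation}

For (i), take $\alpha$ admissible, as in the previous proof, with $\vartheta>\lambda$. By Lemma~\ref{lem:doomed}(i), the upper bound in~\eqref{eq:T} and~\eqref{eq:zeta}, we can compute an integer $k>\lambda$ with two properties. First, $v_n\ge\alpha/(n+k)$ for all $n\ge0$. Second, for all $n\ge k$,
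\[
\tfrac12\one\le\zeta_n\le2\cdot\one\qquad\text{and}\qquad T(\alpha/n)\zeta_n\le(1-\lambda/n)\zeta_{n+1}.
\]
Starting from $(t_0)_\Gamma\le2\zeta_k$, induction yields
\[
(t_n)_\Gamma\le2\prod_{j=k}^{n+k-1}\Big(1-\frac\lambda j\Big)\,\zeta_{n+k}\le4\Big(\frac k{n+k}\Big)^{\lambda}\one .
\]

For (ii), $\theta_\Gamma<\infty$ means that $a_{\Gd}$ is finite. Take $\alpha=a_{\Gd}$, so that $\vartheta=\theta_\Gamma$. Lemma~\ref{lem:doomed}(ii), the lower bound in~\eqref{eq:T} and~\eqref{eq:zeta} give a constant $K''$ such that, for all large $n$,
\[
T(v_n)\zeta_n\ge\big(1-\theta_\Gamma/n-K''n^{-3/2}\big)\zeta_{n+1}.
\]
All the vectors $t_n$ are positive, so we can iterate this inequality from a fixed large rank. Since $\sum n^{-3/2}<\infty$, the product of the scalar factors up to rank $n$ is at least a positive constant times $n^{-\theta_\Gamma}$.
\end{proof}

\subsection{The Trichotomy}

Under (E3a), let
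\[
\Tr=\{y:\theta(y)>1\},\qquad
\Rec=\{y:\theta(y)\le1\text{ and each type in $y$ is doomed or in a source}\}.
\]
Under (E3b), let $\Tr=\emptyset$ and $\Rec=\{0\}$. These sets are decidable. They are also closed: the number of individuals in a singular class never decreases, and it stays constant from a state of $\Rec$.

\begin{proposition}
\label{prop:trichotomy}
\begin{romanenumerate}
\item Given $y\in\Tr$ and a rational $\varepsilon>0$, one can compute $k$ such that $\sum_{n\ge k}\Exp_ys^{|Y_n|}\le\varepsilon$.
\item From every $y\in\Rec$, almost surely $\liminf|Y_n|<\infty$.
\item From every state, almost surely, $(Y_n)$ enters $\Tr$, or enters $\Rec$, or satisfies $\liminf w(Y_n)=0$.
\end{romanenumerate}
\end{proposition}
\begin{proof}
Claims (i) and (ii) are trivial under (E3b), so we prove them under (E3a).

(i) For each singular class choose a rational $\lambda_\Gamma$, either zero or in $(0,\theta_\Gamma)$, so that $\lambda=\sum_\Gamma\lambda_\Gamma|y_\Gamma|>1$. By Lemma~\ref{lem:singular}(i), $\Exp_ys^{|Y_n|}=t_n^{\,y}$ is at most a computable constant times $n^{-\lambda}$.

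(ii) The claim does not involve $s$, so we are free to choose it. Take $r\ge1$ and $s$ such that every doomed individual has probability at least $s$ of having no descendant after $r$ steps. The number of individuals in sources is constant. So there is $N$ such that, from any reachable state, these individuals have at most $N$ descendants after $r$ steps with probability at least $\frac12$. Therefore
\[
\Prob_y(|Y_{n+r}|\le N)\ge\tfrac12\,\Exp_ys^{|Y_n|}=\tfrac12\,t_n^{\,y}.
\]
For doomed $j$ we have $t_n(j)\to1$. By Lemma~\ref{lem:singular}(ii), $t_n^{\,y}$ is thus at least a positive constant times $n^{-\theta(y)}$, and its sum diverges. Hence $\sum_n\Prob_y(Y_n=z)=\infty$ for some $z$ with $|z|\le N$. This state $z$ is recurrent and is reachable from $y$.

We now couple the processes started from $y$ and from $z$. They have equally many individuals in each source, and we pair these off. An individual of a source $\Gamma$ has a unique line of descent inside $\Gamma$, whose types form a Markov chain with the positive matrix $M_\Gamma$. Run two paired lines independently until they have the same type in the same generation, which happens almost surely. From then on, give them the same family tree. All individuals outside these common trees lie on the finite initial parts of the lines or in finitely many doomed families. So the two populations almost surely coincide from some time on. The process started from $y$ therefore visits $z$ infinitely often.

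(iii) By Lemma~\ref{lem:witness}(iii), it suffices to consider runs that never enter $\Tr$ and have finitely many individuals in supercritical classes. On such a run, no individual ever belongs to a singular class other than a source.

Consider the classes that are neither doomed nor sources. The parent of an individual in such a class lies in such a class too. We show, from the highest class down, that each of them almost surely has finitely many individuals in the whole run. This is already known for the supercritical and singular ones. A critical or subcritical one has, by induction, finitely many individuals that are initial or have their parent outside the class. By Theorem~\ref{thm:extinction} (or trivially, if $M_\Gamma=0$), each of these has finitely many descendants inside the class.

So from some time on, only doomed types and sources are present. Under (E3a), the run is then in $\Rec$. Under (E3b) there is no singular class, because a family founded in one never dies out. The remaining doomed families are finite, and the run reaches $0$.
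\end{proof}

\section{Approximation Algorithms}
\label{sec:algo}

\subsection{Path-Enumeration With an Upper Bound}

Path-enumeration for decisive chains stops following a run when the target has become unreachable. We stop when the target has become provably unlikely. This is a variant of the idea behind divergence~\cite{FHY}.

Let $(X_n)$ have a computable kernel and let $A$ be decidable. A \emph{majorant} for $A$ is an upper computable function $W\ge R_A$ such that, from every initial state, $\inf_nW(X_n)=0$ almost surely on $\{\tau_A=\infty\}$. Let $(W_k)$ be a computable sequence of rational-valued functions decreasing to $W$.

\begin{algorithm}[h]
\caption{Approximation with a majorant}
\label{alg:main}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State $D_k\gets\{y:W_k(y)<\varepsilon/2\}$ \Comment{a decidable set}
\State $p^*\gets$ a rational lower bound on $\Prob_x(\tau_A\le k)$, within $1/k$
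\State $q^*\gets$ a rational lower bound on $\Prob_x(\tau_{D_k}\le k,\ \tau_{D_k}<\tau_A)$, within $1/k$
\If{$p^*+(1-\varepsilon/2)\,q^*\ge1-\varepsilon$} \Return $p^*$ \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:majorant}
Given a majorant, a state $x$ and a rational $\varepsilon\in(0,1)$, Algorithm~\ref{alg:main} terminates and returns $p^*$ with $p^*\le R_A(x)\le p^*+\varepsilon$.
\end{lemma}
\begin{proof}
Each iteration is effective by Lemma~\ref{lem:bounded}. The strong Markov property gives $1-R_A(x)\ge(1-\varepsilon/2)q^*$, so a returned value is correct. As $k\to\infty$, $p^*$ tends to $R_A(x)$. Almost every run that avoids $A$ belongs to the event of line~4 for all large $k$, so $\liminf q^*\ge1-R_A(x)$. The left-hand side of the test thus has lower limit at least $1-\varepsilon/2$, and the test eventually succeeds.
\end{proof}

\subsection{Reachability}

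\begin{theorem}
\label{thm:main}
There is an algorithm that solves the AQRP, for every horizon $\ell\in\Nat\cup\{\infty\}$, given an $(H,m)$-effective Galton--Watson process and an $(H,m)$-set $A$. In particular, it solves the AQRP for fully effective processes and recognizable targets.
\end{theorem}
\begin{proof}
Bounded horizons are covered by Lemma~\ref{lem:bounded}, so let $\ell=\infty$.

\emph{1. One cell, along the skeleton.}
Let $C$ be an $(H,m)$-cell. We use the notation of~\eqref{eq:setup} and the constants $K,s$ of Lemma~\ref{lem:two}. The process $(Y_n)$ satisfies the assumptions of Section~\ref{sec:escape}. Put
\[
\rho_C(y)=\Prob_y(\exists n\ge0:X_n\in C),\qquad\rho^+_C(y)=\Prob_y(\exists n\ge1:X_n\in C).
\]
Let $\sigma$ be the first $n$ with $\sum_{k\le n}s^{|Y_k|}>1$. It is a stopping time, and $\sum_{n<\sigma}s^{|Y_n|}\le\min(1,\Lambda)$. Lemmas~\ref{lem:two}(i) and~\ref{lem:witness}(i) give
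\begin{equation}
\label{eq:rho}
\rho_C^+(y)\le\Prob_y(\sigma<\infty)+\sum_{n\ge0}\Prob_y(\sigma>n,\ X_{n+1}\in C)\le(1+K)\,\Exp_y\min(1,\Lambda)\le(1+K)\,w(y_G).
\end{equation}
Next, a visit of the skeleton to $C$ after time $k$ has probability at most $K\sum_{n\ge k}\Exp_ys^{|Y_n|}$. By Proposition~\ref{prop:trichotomy}(i) and Lemma~\ref{lem:bounded}, $\rho_C$ is therefore computable on $\{y:y_G\in\Tr\}$. Define $W(y)$ by the first line that applies:
\[
W(y)=\begin{cases}
1&\text{if }y\in C,\\
0&\text{if }y\notin D,\\
\rho_C(y)&\text{if }y_G\in\Tr,\\
(1+K)\,w(y_G)&\text{otherwise.}
\end{cases}
\]
This function is upper computable, and $W\ge\rho_C$.

Consider a run of the skeleton that avoids $C$, discarding null events. If it visits a state outside $D$, then $W$ vanishes there. Suppose that it stays in $D$. Then $(Y_n)$ does not enter $\Rec$, by Proposition~\ref{prop:trichotomy}(ii) and Lemma~\ref{lem:two}(ii). If $(Y_n)$ enters the closed set $\Tr$, then $W(X_n)=\rho_C(X_n)$ for large $n$, and this tends to $0$ by Lemma~\ref{lem:levy}. Otherwise $W(X_n)=(1+K)w(Y_n)$ for all $n$, and this has lower limit $0$ by Proposition~\ref{prop:trichotomy}(iii). So $W$ is a majorant for $C$ in the skeleton, and $\rho_C$ is computable by Lemma~\ref{lem:majorant}.

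\emph{2. The whole target.}
Let $A=C_1\cup\dots\cup C_r$, and choose one period $p$ for all these cells. The function
\[
W'(y)=\sum_{l=1}^r\sum_{j=0}^{p-1}\Exp_y\,\rho_{C_l}(Z_j)
\]
is computable. Its terms are the probabilities of the events $\{\exists n:Z_{pn+j}\in C_l\}$, whose union is $\{\tau_A<\infty\}$. Hence $R_A\le W'\le rp\,R_A$. By Lemma~\ref{lem:levy}, $W'$ is a majorant for $A$ in the original chain, and Lemma~\ref{lem:majorant} applies.
\end{proof}

By Remark~\ref{rem:source}, the case $H=\emptyset$, $m=1$ is the final theorem of~\cite{FFFY}, without the assumption that membership in the supports is decidable.

\subsection{Repeated Reachability and Temporal Properties}

\begin{theorem}
\label{thm:repeated}
Given a fully effective Galton--Watson process, a recognizable set $A$ and a state $x$, one can compute $R_A^\infty(x)$ to any precision.
\end{theorem}
\begin{proof}
We have $R^\infty_A(x)=\inf_n\Exp_xR_A(Z_n)$, which is upper computable by Theorem~\ref{thm:main}. It remains to prove lower computability.

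Let $C$ be a cell, with the notation of the previous proof. Let $E$ be the event that $X_n\in C$ infinitely often. We claim that, up to a null set,
\begin{equation}
\label{eq:io}
E=\bigcup_n\{Y_n\in\Rec\text{ and }X_k\in D\text{ for all }k\ge n\}.
\end{equation}
The inclusion $\supseteq$ follows from Proposition~\ref{prop:trichotomy}(ii) and Lemma~\ref{lem:two}(ii). Conversely, on $E$ the skeleton stays in $D$. Almost surely on $E$, the process $(Y_n)$ does not enter $\Tr$, because from there the expected number of visits to $C$ is finite. Also $\rho_C^+(X_n)\to1$ on $E$ by Lemma~\ref{lem:levy}, so $\liminf w(Y_n)>0$ by~\eqref{eq:rho}. Proposition~\ref{prop:trichotomy}(iii) now proves the claim.

The skeleton is itself fully effective. Conditions (E1) and (E3) are inherited as in Section~\ref{sec:backward}, and (E2) amounts to testing $e_i\in\Pred^p(C')$ for a cell $C'$, which Lemma~\ref{lem:period} allows. The complement of $D$ is recognizable. So $y\mapsto\Prob_y(\forall k:X_k\in D)$ is computable by Theorem~\ref{thm:main}. The events in~\eqref{eq:io} therefore have computable probabilities. They increase with $n$, so $\Prob_x(E)$ is lower computable.

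Finally, write $A=C_1\cup\dots\cup C_r$ and choose a common period $p$. For $0\le j<p$, let $E_{l,j}$ be the event that $Z_{pn+j}\in C_l$ for infinitely many $n$. By the above and Lemma~\ref{lem:bounded}, $\varphi_{l,j}(y)=\Prob_y(E_{l,j})$ is lower computable. Moreover $\varphi_{l,j}\le R_A^\infty$, and $\varphi_{l,j}(Z_{pn})\to\mathbf 1_{E_{l,j}}$ by Lemma~\ref{lem:levy}. The set $A$ is visited infinitely often exactly when some $E_{l,j}$ occurs. Hence
$R_A^\infty(x)=\sup_n\Exp_x\max_{l,j}\varphi_{l,j}(Z_{pn})$,
which is lower computable.
\end{proof}

We now interpret LTL on the sequence $Z_0Z_1\cdots$, with recognizable sets as atoms. A formula is \emph{unary} if it uses only Boolean connectives, next ($\Next$) and eventually ($\Diamond$), with arbitrary nesting. Always is expressed as $\neg\Diamond\neg$. Every unary formula $\psi$ is equivalent to $\mathit{false}\Until\psi$, and is thus covered by the next theorem.

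\begin{theorem}
\label{thm:ltl}
Given a fully effective Galton--Watson process, a state $x$, and a Boolean combination $\Phi$ of formulas $\varphi\Until\psi$ with $\varphi$ and $\psi$ unary, one can compute $\Prob_x(\Phi)$ to any precision.
\end{theorem}
\begin{proof}
\emph{1. Removing next.}
The operator $\Next$ commutes with $\Diamond$ and with the Boolean connectives. So we may assume that it occurs only in subformulas $\Next^jA$, where $A$ is an atom and $j\le k$ for some fixed $k\ge1$. Define a process $Z'$ with types $[d]\times\{0,\dots,k\}$. The types $(i,0)$ reproduce among themselves as in $Z$. In addition, each type $(i,j)$ with $j<k$ has one child of type $(i,j+1)$. There are no other children. This process is fully effective, with the same alternative in (E3). When it starts from $x$ in layer $0$, the layers of $Z'_{n+k}$ are $Z_{n+k},\dots,Z_n$. Reading $\Next^jA$ as a constraint on layer $k-j$ yields a formula $\Phi'$ without $\Next$ such that $\Prob_x(\Phi)=\Exp[\Prob_{Z'_k}(\Phi')]$. By Lemma~\ref{lem:bounded}, we may assume that $\Phi$ does not contain $\Next$.

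\emph{2. Words.}
This step is a standard argument for the eventually fragment of LTL~\cite{SC}. Let $\Sigma$ be the finite partition of $\Nat^d$ generated by the atoms, and view runs as words over $\Sigma$. For non-empty $\Delta\subseteq\Sigma$, let $F_\Delta$ be the set of infinite words over $\Delta$ in which every letter of $\Delta$ occurs infinitely often. Consider a word $\alpha\beta$ with $\alpha$ finite and $\beta\in F_\Delta$. At any position of $\beta$, the truth of a unary formula is a computable function of $\Delta$ and of the letter at that position. This follows by induction, since $\Diamond\varphi$ holds there exactly when $\varphi$ holds at some letter of $\Delta$. Working backwards, its truth at each position of $\alpha$ is computable from $\alpha$ and $\Delta$.

Say that $\alpha$ is \emph{$\Delta$-complete} if it has a suffix whose set of letters is exactly $\Delta$. This suffix followed by $\beta$ again lies in $F_\Delta$. So if $\psi\vee\neg\varphi$ holds somewhere in $\alpha\beta$, then it holds at a position of $\alpha$. The formula $\varphi\Until\psi$ is true exactly when such a position exists and the first one satisfies $\psi$. For $\Delta$-complete $\alpha$, the truth of $\Phi$ on $\alpha\beta$ is thus computable from $(\alpha,\Delta)$. Call $(\alpha,\Delta)$ \emph{good} if $\alpha$ is $\Delta$-complete and $\Phi$ is true on these words.

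\emph{3. Probabilities.}
By Theorems~\ref{thm:main} and~\ref{thm:repeated}, the function
\[
\chi_\Delta(y)=\max\Big(0,\ 1-\sum_{A\in\Sigma\setminus\Delta}R_A(y)-\sum_{A\in\Delta}\big(1-R_A^\infty(y)\big)\Big)
\]
is computable. The union bound gives $\chi_\Delta(y)\le\Prob_y(F_\Delta)$. Let $\alpha_n$ be the word of $Z_0\cdots Z_{n-1}$. Let $V_n$ be the maximum of $\chi_\Delta(Z_n)$ over the sets $\Delta$ for which $(\alpha_n,\Delta)$ is good, with $V_n=0$ if there is none. By the Markov property, $V_n\le\Prob_x(\Phi\mid\mathcal F_n)$.

Consider a run satisfying $\Phi$, and let $\Delta$ be its set of infinitely recurring letters. Then $(\alpha_n,\Delta)$ is good for all large $n$, and almost surely $\chi_\Delta(Z_n)\to1$ by Lemma~\ref{lem:levy}. By Fatou's lemma, $\Prob_x(\Phi)=\sup_n\Exp_xV_n$, which is lower computable. The same holds for $\neg\Phi$, so $\Prob_x(\Phi)$ is computable.
\end{proof}

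\section{Application and Limits}
\label{sec:application}

\subsection{An Epidemic With a Reservoir}

\begin{example}
The two-strain epidemic of~\cite[Section~5.1]{FFFY} has a wild type $1$, a resistant type $2$, and independent Poisson offspring counts with mean matrix
$\left(\begin{smallmatrix}0.4&0.2\\0.6&0.8\end{smallmatrix}\right)$.
We add a single reservoir individual, of type $3$. At each step it persists and causes independent Poisson numbers of cases of both strains, each with rational mean $\kappa>0$. The target $A=\{z:z_2=0\}$ says that the resistant strain is absent. It is reachable from every state.

The relation $M_{ij}>0$ is transitive. The class $\{1,2\}$ is critical, with $u=(1,3)$, $\bar u=(\frac14,\frac14)$ and $Q(u)_{\{1,2\}}=(\frac12,\frac92)$. Hence $b=\frac54$ and $a=(\frac45,\frac{12}5)$. The class $\{3\}$ is a source with exponent $16\kappa/5$. We also have $P(z)(A)=\exp(-0.2z_1-0.8z_2-\kappa z_3)$.

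By Proposition~\ref{prop:trichotomy}, $A$ is almost surely visited infinitely often if $\kappa\le5/16$, and almost surely finitely often if $\kappa>5/16$. In the second case the chain is not decisive for $A$. Indeed, decisiveness would force a visit from every state, hence infinitely many visits. Theorem~\ref{thm:main} computes $R_A(x)$ in both cases. Theorem~\ref{thm:ltl} also gives, for instance, the probability that the resistant strain reaches a given capacity and is never absent afterwards.
\end{example}

\subsection{Two Impossibility Results}

The first result shows that (E3) cannot be dropped. Its processes satisfy the three assumptions of~\cite{FFFY}, so by the results of that paper they are effective, stochastically monotone pWSTS.

\begin{proposition}
\label{prop:moments}
No algorithm solves the infinite-horizon AQRP for singleton targets and two-type processes with computable laws, even when the supports are fixed finite sets.
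\end{proposition}
\begin{proof}
Given a Turing machine, let $\eta=2^{-k}$ if it halts at step $k\ge1$, and $\eta=0$ if it never halts. This real is computable uniformly in the machine. Type $1$ has exactly one child of each type. Type $2$ has two children of type $2$ with probability $(1-\eta)/2$, and no child otherwise. The states $(1,n)$ with $n$ odd form a closed irreducible set. Take $x=(1,3)$ and $A=\{(1,1)\}$.

If $\eta>0$, then $\Exp_x|Z_n|$ is bounded. By Fatou's lemma, $\liminf|Z_n|<\infty$ almost surely. The chain is thus recurrent on this set, and $R_A(x)=1$.

If $\eta=0$, then $\{2\}$ is critical with $a_2=2$, and $\{1\}$ is a source with exponent $2$. By Proposition~\ref{prop:trichotomy}(i), the state $(1,1)$ is transient. Its only successors are itself and $x$, so $R_A(x)=r_0$ for some $r_0<1$ that does not depend on the machine. Approximating $R_A(x)$ to a fixed precision smaller than $1-r_0$ would decide halting.
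\end{proof}

The second result shows that Theorem~\ref{thm:ltl} does not extend to an until below an eventually.

\begin{proposition}
\label{prop:nested}
No algorithm approximates $\Prob_x\big(\Diamond(A_0\wedge(A\Until B))\big)$ within $1/3$, given a process with finitely supported rational laws, a state $x$ and recognizable sets $A_0,A,B$.
\end{proposition}
\begin{proof}
We reduce the halting problem for two-counter machines started with empty counters~\cite{Minsky}. Each transition of the machine has an origin and a destination state, and increments, decrements or zero-tests one counter. A \emph{label} is either a transition or a symbol $\mathit{init}$, whose destination is the initial state. The types are a generator $o$, the labels, the control states, and two types $c,\bar c$ for each counter $c$. They reproduce as follows.
\begin{itemize}
\item The generator has one child $o$ and one uniformly chosen label. If this label increments $c$, it also has one child $c$.
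\item A label has one child, its destination state.
\item Type $c$ has one child, which is $c$ or $\bar c$ with probability $\frac12$ each.
\item The control states and the types $\bar c$ have no children.
\end{itemize}
Start from $x=e_o$. Each generation $n\ge1$ contains exactly one label, and for $n\ge2$ it contains exactly one control state, the destination of the previous label. Moreover,
\[
Z_n(c)=Z_{n-1}(c)-Z_n(\bar c)+\mathbf 1_{\{\text{the label of generation $n$ increments }c\}} .
\]
Let $A_0$ say that the label is $\mathit{init}$ and that $z(c)=0$ for both counters. Let $A$ say that either $A_0$ holds, or the label is a transition with the following properties. Its origin is present. For each counter $c$, we have $z(\bar c)=1$ if it decrements $c$, and $z(\bar c)=0$ otherwise. If it zero-tests $c$, then $z(c)=0$. Let $B$ say that $A$ holds and that the destination of the label is the halting state.

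Suppose that $A_0\wedge(A\Until B)$ holds at some time. Take the generation that witnesses $B$ and the last generation up to it that satisfies $A_0$. The generations between these two spell out a halting computation. So the probability is $0$ if the machine does not halt.

Suppose that the machine halts. From every reachable state with at most $k$ individuals of the types $c$, the next generation satisfies $A_0$ and the following ones simulate the halting computation with probability at least some $\delta_k>0$. Since $\Exp_xZ_n(c)\le2$, Fatou's lemma shows that almost surely, for some $k$, such states occur infinitely often. By Lemma~\ref{lem:levy}, the formula holds with probability $1$.
\end{proof}

\section{Conclusion and open problems}
\label{sec:ccl}

For fully effective multi-type Galton--Watson processes, approximation extends from upward-closed targets to all recognizable targets, to repeated reachability, and to LTL with top-level until. A well-quasi-order argument handles the types that cannot violate the upper bounds in the target. The other types either return to a bounded size infinitely often, or escape in a way that an algorithm can certify.

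Three questions remain. The first is the complexity of the AQRP, for which we give no bound. The second concerns third moments. They serve only in Lemma~\ref{lem:doomed}(ii), on which the proof of recurrence rests, and we do not know whether Theorem~\ref{thm:main} holds with second moments alone. The third concerns targets that compare coordinates. Every integer linear recurrence sequence is a linear form in the type counts of a deterministic process, as one sees by splitting its matrix and initial vector into positive and negative parts. An algorithm for semilinear targets would therefore decide the Skolem problem. It would be interesting to find conditions on the laws that avoid this obstacle.

\paragraph*{Use of AI.}
This paper, including its proofs, was produced by an AI system. The proofs have not been checked with a proof assistant.

\end{document}
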